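# Reachable, unreachable or neither: smooth state constraints for Grushin type dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-constrained control problems with the dynamics $\dot x=\alpha_1$, $\dot y=|x|^\nu\alpha_2$, where $(x,y)\in\mathbb R^n\times\mathbb R^k$ and $\nu>0$. In the plane, Cutrì, Mannucci, Marchi and Tchou obtained equilibria of the associated mean field games when each point of the constraint set either can be reached cheaply from all nearby points or cannot be reached at all. We ask whether regularity of the boundary forces this alternative.

For $k=1$ it does, for every $\nu$, if the boundary is of class $C^{\lceil\nu\rceil}$; for $\nu>1$ we find the exact threshold in the Hölder scale. For $k\ge2$ the alternative holds in all smooth compact domains if and only if $\nu<2$. When $\nu\ge2$, it holds generically if $k\le n+1$ and fails on an open set of smooth domains if $k\ge n+2$.

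In smooth compact planar domains with Lipschitz costs, the value function is Hölder continuous. The exponent is $1-\nu/p$ if $p-1<\nu<p$ for an even integer $p$, and $1/(1+\nu)$ otherwise. It is optimal for every $\nu\ge1$. Relaxed equilibria exist in every such domain.

## 1. Introduction

We consider an agent whose state $\gamma=(x,y)$ is confined to a compact set $\Sigma\subset\mathbb R^n\times\mathbb R^k$ and evolves according to

$$\dot x=\alpha_1,\qquad \dot y=|x|^\nu\alpha_2,\qquad \nu\in(0,\infty).\tag{1.1}$$

The agent chooses the control $\alpha=(\alpha_1,\alpha_2)$ in order to minimize

$$J_t(\gamma,\alpha)=\int_t^T\Big[\frac{|\alpha(s)|^2}{2}+\ell(\gamma(s),s)\Big]ds+g(\gamma(T)).\tag{1.2}$$

For $n=k=1$, this problem and the related mean field games were studied by Cutrì, Mannucci, Marchi and Tchou [4], in the Lagrangian framework of Cannarsa and Capuani [2]. Their analysis succeeds in two opposite situations. A point may have the *reachability property*: it can be reached from nearby points at vanishing cost. Or it may be *unreachable*: no trajectory of finite cost arrives there from elsewhere. In both cases the value function is continuous at the point and optimal trajectories have a closed graph. If every point is of one of the two kinds, the game has a relaxed equilibrium.

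We call a point *exceptional* if it is of neither kind. One appears in [4, Example 5.6], where a cone is attached to a rectangle by its vertex. The smooth domains treated in [4, Remark 5.2] are convex in the $x$-direction, and their boundary is flat to order greater than $\nu+\frac12$ at characteristic points. This raises the following question.

*Can a smooth domain have exceptional points?*

We show that, for domains of class $C^\infty$, the answer is as follows (Theorem 5.1).

| Parameters | Exceptional points |
|---|---|
| $\nu<2$ or $k=1$ | never occur |
| $\nu\ge2$ and $2\le k\le n+1$ | are generically absent, but occur in some convex analytic domains |
| $\nu\ge2$ and $k\ge n+2$ | occur in a nonempty open set of domains |

In a $C^1$ domain, the exceptional points are exactly those at which the value function is discontinuous for some continuous costs (Proposition 2.1). So the table also determines when continuity of the value function is automatic.

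The main positive result is Theorem 3.1. It covers $k=1$, all $n$ and all $\nu$, without convexity or flatness assumptions. A $C^1$ boundary only needs a Taylor expansion with remainder $o(|x|^\nu)$ at its characteristic points. For $\nu>1$, a remainder $O(|x|^\nu)$ is not enough.

In the plane we also obtain a quantitative result. For smooth domains and Lipschitz costs, the value function is Hölder continuous in space with exponent

$$\theta_\nu=\begin{cases}1-\nu/p&\text{if } p-1<\nu<p \text{ for an even integer }p,\\ 1/(1+\nu)&\text{otherwise,}\end{cases}\tag{1.3}$$

even near unreachable points (Theorem 4.1). For $\nu\ge1$ no larger exponent is valid in all smooth domains, even with smooth costs. Thus the optimal exponent is neither monotone nor continuous in $\nu$: it tends to zero as $\nu$ increases to an even integer, and then jumps back. For $\nu<1$ we make no claim of optimality.

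Let us compare with earlier work. Soner's inward pointing condition [11] fails at characteristic points. Motta [10] and Colombo, Khalil and Rampazzo [3] replace it with transversality of the first Lie bracket. Under further hypotheses, [3] obtains square root estimates and continuity up to the boundary. For (1.1) this concerns $\nu=1$, since for $\nu>1$ the bracket vanishes on $\{x=0\}$. For Euclidean dynamics, Gianatti, Mierez and Silva [5] treat constraint sets whose intrinsic distance is comparable with the Euclidean one. We use an intrinsic distance too, but ours can be infinite in a smooth convex domain.

In sub-Riemannian geometry, Balogh and Monti [1] give a sharp Dini condition for accessibility of boundary points in the Heisenberg group. Monti and Morbidelli [7, 8, 9] give conditions for the John and NTA properties, in Carnot groups and for diagonal vector fields. It is known from this literature that smoothness alone does not give such properties beyond step two. Those results provide conditions under which all boundary points are accessible. Here inaccessible points are allowed, and only intermediate behaviour has to be excluded. For this we use Kurdyka's form [6] of the Łojasiewicz inequality.

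The rest of this section fixes the setting. Section 2 relates exceptional points to the closed graph property, and Section 3 gives conditions for their absence. Section 4 concerns the value function in the plane. Section 5 contains the examples showing sharpness, and Section 6 the consequences for mean field games.

### 1.1. Setting of the control problem

We write $z=(x,y)$, and $x(z)$ for the first component of $z$. A *domain of class $C^r$* is a nonempty compact set $\Sigma=\{h\le0\}$, where $h$ is of class $C^r$ near $\Sigma$ and $\nabla h\neq0$ on $\partial\Sigma=\{h=0\}$. Throughout, $\Sigma$ is a domain of class at least $C^1$. We shall use the following standard fact, obtained by flattening the boundary:

$$\text{points of }\Sigma\text{ at a small distance }\delta\text{ are joined in }\Sigma\text{ by a curve of Euclidean length at most }2\delta.\tag{1.4}$$

A point $z\in\partial\Sigma$ is *characteristic* if $x(z)=0$ and $\nabla_xh(z)=0$. Translations and orthogonal changes of $y$ preserve (1.1) and $|\alpha|$. After such a change, a given characteristic point is the origin, and near it

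$$\Sigma=\{y_k\ge f(x,y')\},\qquad f(0)=0,\quad\nabla f(0)=0.\tag{1.5}$$

Here $y=(y',y_k)$, and $f$ is as regular as $h$. If $k=1$, the variable $y'$ is absent.

A *trajectory* is a solution $(\gamma,\alpha)$ of (1.1) on a compact interval, with $\gamma$ absolutely continuous and $\Sigma$-valued, and $\alpha\in L^1$. Its *length* is $\|\alpha\|_{L^1}$. We call a curve *horizontal* if $y$ is constant along it; its length is then the Euclidean one. A vertical segment of height $s$ at $x\ne0$ has length $s/|x|^\nu$.

Let $T>0$, $\ell\in C(\Sigma\times[0,T])$ and $g\in C(\Sigma)$. The value function $u(z,t)$ is the infimum of (1.2) over trajectories with $\gamma(t)=z$.

**Remark 1.1.** Consider trajectories on a fixed interval with controls bounded in $L^2$. A subsequence converges to a trajectory, uniformly in $\gamma$ and weakly in $\alpha$, and the cost is lower semicontinuous along it. Hence optimal trajectories exist. Comparison with the null control shows that optimal controls satisfy $\|\alpha\|_{L^2}\le C_0$, with $C_0$ independent of $(z,t)$.

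The first three notions below are those of [4, Section 2].

**Definition 1.1.** Let $z\in\Sigma$.

1. The *closed graph property* holds at $z$ if every uniform limit of optimal curves for $(z_j,0)$, with $z_j\to z$, is an optimal curve for $(z,0)$.
2. The point $z$ is *unreachable* if no trajectory with $L^2$ control joins another point to $z$.
3. The point $z$ has the *reachability property*, or for short is *regular*, if the following holds. Whenever $\Sigma\ni z_j\to z$, for large $j$ there are trajectories from $z_j$ to $z$ whose durations and $L^2$ control norms tend to zero.
4. The point $z$ is *exceptional* if it is neither regular nor unreachable.

The letters $c,C$ denote positive constants that may change between formulas.

## 2. Exceptional points and the closed graph property

Let $d(z,z')\in[0,\infty]$ be the infimum of the lengths of trajectories from $z$ to $z'$. It is symmetric and satisfies the triangle inequality. Moreover,

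$$|z-z'|\le M\,d(z,z'),\qquad M=\max\{1,\max_\Sigma|x|^\nu\}.$$

**Lemma 2.1.**

(i) The function $d$ is lower semicontinuous on $\Sigma\times\Sigma$.

(ii) A point $z$ is unreachable if and only if $d(z,z')=\infty$ for all $z'\ne z$. It is regular if and only if $d(z,z')\to0$ as $z'\to z$.

(iii) Every point with $x\ne0$ is regular.

(iv) If $z$ is not unreachable, there are arbitrarily short trajectories from $z$ to points $w\ne z$ with $x(w)\neq0$.

*Proof.* A trajectory can be reparametrized on any interval so that $|\alpha|$ is constant. Using the interval $[0,1]$ and Remark 1.1 gives (i). Using $|\alpha|=1$ and the Cauchy–Schwarz inequality gives (ii). Assertion (iii) follows from (1.4).

For (iv), take a trajectory from $z$ to another point, and start it at its last visit to $z$. On an initial interval $x$ cannot vanish identically, for then $y$ would be constant as well. ∎

The next lemma says that, to approach a point, it suffices to be able to move away from $\{x=0\}$.

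**Lemma 2.2.** Let $z_j\to z$ in $\Sigma$. Suppose that there are $w_j\in\Sigma$ with $d(z_j,w_j)\le\lambda$ and $\inf_j|x(w_j)|>0$. Then $\limsup_j d(z_j,z)\le2\lambda$.

*Proof.* Pass to a subsequence that realizes the upper limit and along which $w_j\to w$. By Lemma 2.1, $d(z,w)\le\lambda$ and $d(w_j,w)\to0$. The triangle inequality gives the result. ∎

**Lemma 2.3.**

(i) Every noncharacteristic point of $\Sigma$ is regular.

Suppose now that $h\in C^2$ and that $z$ is characteristic.

(ii) If $D_x^2h(z)$ has a negative eigenvalue, then $z$ is regular.

(iii) If $D_x^2h(z)$ is positive definite and $\nu\ge2$, then $z$ is unreachable.

*Proof.* (i) We may assume $x(z)=0$. There are a unit vector $e\in\mathbb R^n$ and $r_0>0$ such that

$$z'+s(e,0)\in\Sigma\qquad\text{for all }z'\in\Sigma\text{ near }z\text{ and }s\in[0,r_0].\tag{2.1}$$

Indeed, any $e$ works at an interior point, while at a boundary point we take $e\cdot\nabla_xh(z)<0$. Apply Lemma 2.2 with $w_j=z_j+r(e,0)$, and let $r\to0$.

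(ii) Let $e$ be a unit eigenvector for a negative eigenvalue. Near $z$, the function $h$ is concave in the direction $(e,0)$. Hence (2.1) holds if, for each $z'$, the sign of $e$ is chosen so that $e\cdot\nabla_xh(z')\le0$. We conclude as in (i).

(iii) We adapt the Gronwall argument of [4, Example 5.4]. Take $z=0$. Near $0$ we have $h(x,y)\ge c|x|^2-C|y|$, so $|x|^\nu\le|x|^2\le C|y|$ on $\Sigma$. A trajectory starting from $0$ therefore satisfies $|\dot y|\le C|y||\alpha_2|$ while it stays near $0$. It follows that $y\equiv0$, and then $x\equiv0$. ∎

Part (a) below is essentially [4, Propositions 2.1 and 4.1]. We recall the argument because we use it in all dimensions.

**Proposition 2.1.** Let $z\in\Sigma$.

(a) If $z$ is not exceptional, then for all continuous costs $u$ is continuous at each point of $\{z\}\times[0,T]$, and the closed graph property holds at $z$.

(b) If $z$ is exceptional, there is $g\in C^\infty$ such that, with $\ell=0$, the function $u(\cdot,0)$ is discontinuous at $z$ and the closed graph property fails at $z$.

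*Proof.* (a) An affine change of time tending to the identity changes the cost by $o(1)$, uniformly for $\|\alpha\|_{L^2}\le C_0$. Also, an optimal curve starting at time $t$ moves by at most $MC_0\sqrt{T-t}$. Hence $u$ is continuous in $t$, uniformly in space.

Fix $t<T$ and $z_j\to z$. By Remark 1.1, both conclusions follow from
$$\limsup_j u(z_j,t)\le u(z,t).$$
If $z$ is unreachable, then $u(z,t)$ is the cost of resting at $z$, and we compare with resting at $z_j$. If $z$ is regular, we go from $z_j$ to $z$ with $|\alpha|=1$ in a time $\lambda_j\to0$. We then follow an optimal trajectory for $(z,t)$, rescaled to $[t+\lambda_j,T]$.

(b) There are $\lambda>0$ and $z_j\to z$ with $d(z_j,z)>4\lambda$. By Lemma 2.1, we can find $w\ne z$ with $d(z,w)<\lambda$, and an open ball $V$ around $w$ such that $z\notin V$ and $d(w,\cdot)<\lambda$ on $V\cap\Sigma$. Choose $g\in C_c^\infty(V)$ with
$$-\lambda^2/T=g(w)\le g\le0.$$
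Going to $w$ at constant speed gives $u(z,0)\le-\lambda^2/(2T)$. Thus resting at $z$ is not optimal.

A trajectory from $z_j$ ending in $V$ has length greater than $2\lambda$, so its cost exceeds $2\lambda^2/T-\lambda^2/T>0$. Every other trajectory from $z_j$ costs $\frac12\|\alpha\|_{L^2}^2$. Hence $u(z_j,0)=0$, and the only optimal curve from $z_j$ is the constant one. ∎

## 3. Sufficient conditions for the absence of exceptional points

We begin with $k=1$, under the following assumption.

**(H)** At each characteristic point, the function in (1.5) satisfies $f(x)=P(x)+o(|x|^\nu)$ as $x\to0$, for some polynomial $P$.

By Taylor's formula, (H) holds for domains of class $C^{\lceil\nu\rceil}$. It also holds for domains of class $C^{l,\beta}$ with $l\ge1$ and $l+\beta>\nu$.

**Theorem 3.1.** Let $k=1$, $n\ge1$ and $\nu>0$. A $C^1$ domain satisfying (H) has no exceptional points.

We shall use the following result [6, Theorem 1]. Let $U\subset\mathbb R^n$ be bounded and open, and let $\psi:U\to(0,\infty)$ be $C^1$ and definable in an o-minimal structure. Then there are $\sigma>0$ and an increasing $\Psi\in C^1(0,\sigma)$, with $\Psi(0^+)=0$, such that

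$$\Psi'(\psi)\,|\nabla\psi|\ge1\qquad\text{on }\{\psi<\sigma\}.\tag{3.1}$$

Polynomials and $|x|^\nu$ are definable in the real exponential field, which is o-minimal [12]. The next proof is Łojasiewicz's classical estimate for the length of gradient curves.

**Lemma 3.1.** Let $\varphi=P+\kappa|x|^\nu$, where $P$ is a polynomial with $P(0)=0$ and $\kappa>0$.

(i) Let $\varepsilon>0$. For all sufficiently small $r>0$, every $a\in B_r(0)$ with $\varphi(a)<0$ is joined to $\partial B_r(0)$ by a curve in $\overline B_r(0)\cap\{\varphi\le\varphi(a)\}$ of Euclidean length at most $\varepsilon$.

(ii) If $a$ is near $0$ and $\varphi(a)>0$, then $a$ is joined to a zero of $\varphi$ by a curve in $\{\varphi\le\varphi(a)\}$ whose Euclidean length tends to $0$ as $a\to0$.

*Proof.* The function $\varphi$ is smooth on $U=B_1(0)\cap\{\varphi\neq0\}$, since $0\notin U$. Apply (3.1) to $\psi=|\varphi|$. Take $r<1$ so small that $|\varphi|<\sigma$ and $\Psi(|\varphi|)\le\varepsilon$ on $\overline B_r(0)$.

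Solve
$$\dot\xi=-\frac{\nabla\varphi(\xi)}{|\nabla\varphi(\xi)|},\qquad\xi(0)=a,$$
in $U\cap B_r(0)$, on the maximal interval $[0,S)$. Along $\xi$, the function $\varphi$ decreases and keeps its sign. By (3.1), $\Psi(|\varphi(\xi)|)$ is monotone with speed at least one. Thus $S\le\varepsilon$, and $S\le\Psi(\varphi(a))$ if $\varphi(a)>0$.

The limit $\xi(S^-)$ exists, and by maximality it lies in $\partial B_r(0)\cup\{\varphi=0\}$. If $\varphi(a)<0$, it cannot be a zero of $\varphi$. If $\varphi(a)>0$ and $|a|+\Psi(\varphi(a))<r$, it cannot lie on the sphere. ∎

*Proof of Theorem 3.1.* By Lemma 2.3, only characteristic points need attention. We use the coordinates (1.5), assume that $0$ is not unreachable, and prove that it is regular.

*Step 1. We have $d((0,s),0)\to0$ as $s\downarrow0$.* Given a small $\varepsilon>0$, take a trajectory of length less than $\varepsilon$ from $0$ to a point $w$ with $x(w)\ne0$. For small $s>0$, its translate by $(0,s)$ is a trajectory in $\Sigma$ with the same control. Joining the two endpoints vertically gives
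$$d((0,s),0)\le2\varepsilon+s|x(w)|^{-\nu}.$$
Let $s\to0$, and then $\varepsilon\to0$.

*Step 2. Moving above the remainder.* Let $\Sigma\ni z_j=(a_j,b_j)\to0$ and fix $\varepsilon>0$. Set
$$\varphi_1=P+\varepsilon|x|^\nu,\qquad\varphi_2=P+2\varepsilon|x|^\nu.$$
By (H), on a small ball $\overline B_\rho(0)$ we have
$$f\le\varphi_1\le\varphi_2\le f+3\varepsilon|x|^\nu.$$
Put $b_j'=\max\{b_j,\varphi_2(a_j)\}$, so that $b_j'\to0$. Since $b_j\ge f(a_j)$, the vertical segment from $z_j$ to $(a_j,b'_j)$ has length at most $3\varepsilon$. If $a_j=0$, this segment is a single point.

If $\varphi_2(a_j)\le0$, put $a_j'=a_j$. Otherwise move horizontally, at height $b'_j$, along the curve given by Lemma 3.1(ii) for $\varphi_2$, and call its endpoint $a'_j$. This motion stays in $\Sigma$, because $f\le\varphi_2\le b_j'$ along it. In both cases the points $z_j'=(a_j',b_j')$ satisfy
$$z_j'\to0,\qquad d(z_j,z_j')\le3\varepsilon+o(1),\qquad\varphi_2(a_j')\le\min\{0,b_j'\}.$$

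*Step 3. Conclusion.* Along indices with $a_j'=0$ we have $b_j'\ge0$, so $d(z_j',0)\to0$ by Step 1.

For the other indices,
$$\varphi_1(a_j')<\varphi_2(a_j')\le\min\{0,b_j'\}.$$
Apply Lemma 3.1(i) to $\varphi_1$, with a radius $r<\rho$ independent of $j$. It gives a horizontal curve of length at most $\varepsilon$ from $z_j'$ to $\{|x|=r\}$. The curve lies in $\Sigma$, because $f\le\varphi_1\le b_j'$ along it. By Lemma 2.2, $\limsup d(z_j',0)\le2\varepsilon$ along these indices.

Hence $\limsup_jd(z_j,0)\le5\varepsilon$, and $\varepsilon$ is arbitrary. ∎

For $\nu<2$ there is a direct construction in all dimensions, in the spirit of the accessibility result of [1].

**Proposition 3.1.** Let $n,k\ge1$ and $\beta\in(0,1]$. If $\nu<1+\beta$, every point of a $C^{1,\beta}$ domain is regular.

*Proof.* Consider a characteristic point in the coordinates (1.5). Put $\kappa=1+\beta-\nu>0$. Let $z=(a,b',b_k)\in\Sigma$ be near $0$, and set $F=f(\cdot,b')$. For small $v$, and with $\Lambda$ independent of $z$,
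$$F(a+v)\le F(a)+\nabla F(a)\cdot v+\Lambda|v|^{1+\beta}.$$

If $a\cdot\nabla F(a)>0$, raise $y_k$ by $\Lambda|a|^{1+\beta}$ and then move along the horizontal segment to $x=0$. This trajectory lies in $\Sigma$, and its length $\Lambda|a|^\kappa+|a|$ tends to zero as $z\to0$. We may therefore assume $a\cdot\nabla F(a)\le0$.

There is then a unit vector $e$ with $e\cdot a\ge0$ and $e\cdot\nabla F(a)\le0$; if $a\ne0$, take $e=a/|a|$. For small $r$, the curve
$$s\mapsto(a+se,\;b',\;b_k+\Lambda s^{1+\beta}),\qquad0\le s\le r,$$
lies in $\Sigma$ and satisfies $|x(s)|\ge s$. Its length is at most $r+\Lambda(1+\beta)r^\kappa/\kappa$. Apply Lemma 2.2 and let $r\to0$. ∎

To speak of generic domains, fix a closed ball $B\subset\mathbb R^{n+k}$ centered at $0$. Let $\mathcal H$ be the set of $h\in C^\infty(B)$ such that $h>0$ on $\partial B$, $\min h<0$, and $\nabla h\ne0$ on $\{h=0\}$. It is open in $C^\infty(B)$. Write $\Sigma_h=\{h\le0\}$ and

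$$\Phi_h(y)=\big(h,\ \nabla_xh,\ \det D^2_xh\big)(0,y)\in\mathbb R^{n+2}.\tag{3.2}$$

**Proposition 3.2.** Let $\nu\ge2$ and $k\le n+1$. For all $h$ in an open dense subset of $\mathcal H$, the domain $\Sigma_h$ has no exceptional points.

*Proof.* The set of $h$ for which $\Phi_h$ never vanishes is open. For such $h$, Lemma 2.3 excludes exceptional points.

For density, let $h\in\mathcal H$. By Sard's theorem, the map $y\mapsto(h,\nabla_xh)(0,y)\in\mathbb R^{n+1}$ has arbitrarily small regular values $(\lambda,v)$. Replace $h$ by $h-\lambda-v\cdot x$. Since $k\le n+1$, the characteristic set is now discrete and compact, hence finite. Adding $\kappa|x|^2$ does not change this set. For all but finitely many $\kappa$, it makes $D^2_xh$ invertible there. ∎

## 4. The value function in the plane

In this section $n=k=1$ and $\Sigma$ is of class $C^\infty$. We assume that $g$ and $\ell(\cdot,t)$ are Lipschitz continuous, with a constant $K$ independent of $t$.

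The *order* of a characteristic point is the order of vanishing $p\in\{2,3,\dots,\infty\}$ of $f$ at $0$. We call the point *convex* if $p$ is finite and even and $f^{(p)}(0)>0$.

**Theorem 4.1.**

(a) A point is unreachable if and only if it is a convex characteristic point of order $p\le\nu$. All other points are regular.

(b) Put $\theta=1-\nu/p$ if $\Sigma$ has a convex characteristic point of order $p\in(\nu,\nu+1)$, and $\theta=1/(1+\nu)$ otherwise. Then
$$|u(z,t)-u(z',t')|\le C\big(|z-z'|^\theta+|t-t'|\big)\qquad\text{on }\Sigma\times[0,T].$$

Since $1-\nu/p<1/(1+\nu)$ when $p<\nu+1$, we always have $\theta\ge\theta_\nu$, with $\theta_\nu$ as in (1.3). The proof uses two lemmas.

**Lemma 4.1.** We have $|u(z,t)-u(z',t')|\le C\big(d(z,z')+|t-t'|\big)$.

*Proof.* Let $0\le t<t+\lambda\le T$. Waiting at $z$ gives $u(z,t)\le u(z,t+\lambda)+\lambda\|\ell\|_\infty$. Conversely, let $(\gamma,\alpha)$ be optimal for $(z,t)$, and use $\gamma(\cdot-\lambda)$ on $[t+\lambda,T]$. Since $|\gamma(s)-\gamma(s-\lambda)|\le M\int_{s-\lambda}^s|\alpha|$, we get
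$$u(z,t+\lambda)-u(z,t)\le\lambda\|\ell\|_\infty+KM\lambda\|\alpha\|_{L^1}+\int_{T-\lambda}^T\Big(KM|\alpha|-\frac{|\alpha|^2}2\Big)ds\le C\lambda.$$
This proves the estimate in time.

Now let a trajectory of length $\lambda$ join $z'$ to $z$. If $t+\lambda\le T$, follow it with $|\alpha|=1$ to obtain
$$u(z',t)\le C\lambda+u(z,t+\lambda)\le C\lambda+u(z,t).$$
If $t+\lambda>T$, the estimate in time gives $u(z',t)-u(z,t)\le g(z')-g(z)+C\lambda\le C\lambda$. ∎

For two points $z=(x,y)$ and $z'=(x',y')$, we write from now on
$$\delta=|z-z'|,\qquad\varrho=\delta^{1/(1+\nu)}.$$

**Lemma 4.2.** Let $\delta$ be small. Suppose that the horizontal segments of length $4\varrho$ issuing from $z$ and $z'$ in a common direction lie in $\Sigma$. Then $d(z,z')\le10\varrho$.

*Proof.* Move both points in that direction by $0$ or by $4\varrho$, so that the first one satisfies $|x|\ge2\varrho$. Join the new points by the curve in (1.4). On this curve $|x|\ge2\varrho-2\delta\ge\varrho$, so its length is at most $2\delta\varrho^{-\nu}=2\varrho$. ∎

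*Proof of Theorem 4.1.* By compactness and Lemma 4.1, it suffices to prove the spatial estimate for $z,z'$ near a given $z_0\in\Sigma$. In every case but the last we shall bound $d(z,z')$, which also shows that $z_0$ is regular.

If $x(z_0)\ne0$, then $d(z,z')\le C\delta$ by (1.4). If $x(z_0)=0$ and $z_0$ is not characteristic, (2.1) and Lemma 4.2 apply. So let $z_0=0$ be characteristic of order $p$, with $\Sigma=\{y\ge f(x)\}$ near $0$.

*Case 1: $p\ge\nu+1$.* Here $|f'(x)|\le C|x|^\nu$. The bi-Lipschitz map $(x,y)\mapsto(x,y+f(x))$ locally sends the half-plane $\{y\ge0\}$ onto $\Sigma$. It changes a control $\alpha$ into
$$\big(\alpha_1,\ \alpha_2+f'(x)|x|^{-\nu}\alpha_1\big),$$
where the quotient is taken to be $0$ at $x=0$. It thus increases lengths by a bounded factor. The construction of Lemma 4.2 applies in the half-plane, so $d(z,z')\le C\varrho$.

In the remaining cases $p<\nu+1$, and $f$ is strictly monotone on each side of $0$.

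*Case 2: $p$ is odd.* Apply Lemma 4.2 in the direction in which $f$ decreases.

*Case 3: $p$ is even and $f^{(p)}(0)<0$.* If $xx'\ge0$, apply Lemma 4.2 in the direction pointing away from the axis. Otherwise $|x|\le\delta$, and $z''=(0,\max\{y,0\})\in\Sigma$ satisfies
$$|z-z''|\le|x|+|f(x)|\le2\delta,\qquad|z'-z''|\le3\delta.$$
Passing through $z''$ gives $d(z,z')\le C\varrho$.

*Case 4: the point is convex.* For small $s\ge0$, the section $\{f\le s\}$ is an interval $I(s)=[w_-(s),w_+(s)]$. It increases with $s$, and
$$cs^{1/p}\le|w_\pm(s)|\le Cs^{1/p}.\tag{4.1}$$
Suppose $y\le y'$. The horizontal segment from $z'$ to $(x,y')$ lies in $\Sigma$ and has length at most $\delta$. We may therefore assume $x'=x$ and $y'=y+\delta$.

If $|I(y)|\ge8\varrho$, Lemma 4.2 applies. Otherwise, (4.1) and $\delta=\varrho^{1+\nu}\le\varrho^p$ give

$$y\le y'\le C\varrho^p,\qquad|I(y')|\le C\varrho.\tag{4.2}$$

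Suppose first that $p>\nu$. Move horizontally from $z$ to the curve $x=w_+(y)$, follow this curve up to height $y'$, and move horizontally to $z'$. By (4.1) and (4.2),
$$d(z,z')\le C\varrho+C\int_y^{y+\delta}s^{-\nu/p}\,ds\le C\delta^{1-\nu/p}.$$

Suppose finally that $p\le\nu$. Near $0$ in $\Sigma$ we have $|x|^\nu\le|x|^p\le Cy$. By Gronwall's lemma, while a trajectory stays near $0$, its height is at most $e^{C\|\alpha\|_{L^1}}$ times its initial height. In particular $0$ is unreachable, and
$$u(0,t)=\int_t^T\ell(0,s)\,ds+g(0).$$
By (4.2) and Remark 1.1, optimal curves from $z$ and $z'$ stay below height $C\varrho^p$. They therefore stay within distance $C\varrho$ of $0$.

Dropping the kinetic term gives $u(z,t)\ge u(0,t)-C\varrho$. Resting at $z$ gives $u(z,t)\le u(0,t)+C\varrho$. The same bounds hold for $z'$, so $|u(z,t)-u(z',t)|\le C\varrho$. ∎

**Remark 4.1.** The threshold $p>\nu$ in (a) improves the condition $p>\nu+\frac12$ of [4, Remark 3.2 and Example 5.2]. The latter is the condition for the curve $y=x^p$ to have an $L^2$ control when it is traversed with $|\dot x|=1$. After reparametrization, finite length is enough.

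## 5. Examples and counterexamples

We first show that the hypotheses of Section 3 are sharp.

**Example 5.1 (critical regularity).** Let $\nu>1$ and $n,k\ge1$. Write $\nu=l+\beta$, with $l\in\mathbb N$ and $\beta\in(0,1]$. There is a $C^{l,\beta}$ domain with an exceptional point.

Fix a unit vector $e\in\mathbb R^n$. Choose $0\le\chi\in C_c^\infty(B_{1/2}(e))$ with $\chi(e)=0$ and $\chi=1$ on $\partial B_{1/4}(e)$. Set
$$f(x)=\sum_{j\ge1}r_j^\nu\,\chi(x/r_j),\qquad r_j=4^{-j}.$$
The terms have disjoint supports, tend to zero in $C^l$, and are bounded in $C^{l,\beta}$. Hence $f\in C^{l,\beta}$, and $f=O(|x|^\nu)$. Take a smooth domain that equals $\{y_k\ge0\}$ near $0$, and let $\Sigma$ be its image under $y_k\mapsto y_k+f(x)$.

The origin is not unreachable, since one can move horizontally in the direction $-e$. The points $z_j=(r_je,0)\in\Sigma$ tend to $0$. A trajectory from $z_j$ to $0$ must reach the set $\{|x-r_je|=r_j/4\}$. Up to the first such time $|x|\le5r_j/4$ and, for large $j$, the variable $y$ must move by at least $r_j^\nu$. Thus $d(z_j,0)\ge(4/5)^\nu$, and the origin is exceptional.

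The next two examples use a different mechanism. A point that is a limit of other, unreachable, points cannot be regular, since it is at infinite distance from them.

**Example 5.2 (a convex analytic domain).** Let $\nu\ge2$, $n\ge1$ and $k\ge2$. Choose an integer $N$ with $2N>\nu$, and set
$$h(x,y)=|x|^{2N}+\Big(1+\frac{|x|^2}4\Big)|y'|^2+y_k^2-2y_k.$$
The compact set $\Sigma=\{h\le0\}$ lies in $\{|x|\le1\}$. There, the second derivative of the middle term in a direction $(\xi,\eta)$ is
$$\tfrac12|\xi|^2|y'|^2+2(x\cdot\xi)(y'\cdot\eta)+2\Big(1+\frac{|x|^2}4\Big)|\eta|^2\ge\tfrac12\big(|\xi||y'|-2|\eta|\big)^2.$$
So $h$ is convex on $\{|x|\le1\}$. Since $h(0,0,1)<0$, the set $\Sigma$ is a convex domain with analytic boundary.

The boundary points $(0,y)$ with $y'\ne0$ are characteristic, and $D_x^2h=\frac12|y'|^2I$ there. By Lemma 2.3 they are unreachable, and they accumulate at the origin.

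On the other hand, for a unit vector $e$, the curve $s\mapsto(se,0,s^{2N})$, $s\in[0,1]$, lies in $\Sigma$. Its length is at most $\int_0^1(1+2Ns^{2N-1-\nu})\,ds<\infty$. Hence the origin is exceptional.

**Example 5.3 (stable exceptional points).** Let $\nu\ge2$ and $k\ge n+2$. There is a nonempty open set of $h\in\mathcal H$ for which $\Sigma_h$ has an exceptional point. The construction uses the stability of the fold singularity.

Write $y=(a,v,b,y'')\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R^{k-n-2}$, and set
$$h_0=a+v\cdot x+bx_1^2+x_1^3+\sum_{i=2}^nx_i^2+A|z|^4,$$
with $A$ so large that $h_0>0$ on $\partial B$. For small regular values $\lambda>0$ of $h_0$, we have $h_0-\lambda\in\mathcal H$. It thus suffices to treat all $h\in\mathcal H$ that are close to $h_0$ in $C^3$.

Restrict the map (3.2) to $y''=0$. We have
$$\Phi_{h_0}(a,v,b)=(a,v,2^nb)+O(|y|^2),$$
and $\Phi_h$ is $C^1$-close to $\Phi_{h_0}$. By the inverse function theorem, $\Phi_h$ has a nondegenerate zero $y^*$, which tends to $0$ as $h\to h_0$. For large $j$, there are also points $y_j\to y^*$ with $\Phi_h(y_j)=(0,0,1/j)$.

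The points $(0,y_j)$ are characteristic. At these points $D_x^2h$ has positive determinant, and its block in the variables $x_2,\dots,x_n$ is positive definite. So $D_x^2h$ is positive definite there, and these points are unreachable.

At $z^*=(0,y^*)$, the matrix $D_x^2h$ is singular and close to $\operatorname{diag}(0,2,\dots,2)$. It therefore has a unit null vector $e$ close to $(-1,0,\dots,0)$. The function $s\mapsto h(se,y^*)$ vanishes at $0$ together with its first two derivatives, and its third derivative there is close to $-6$. Thus a short horizontal segment from $z^*$ in the direction $e$ lies in $\Sigma_h$. It follows that $z^*$ is exceptional.

Section 3 and Examples 5.2 and 5.3 together prove the classification stated in the introduction.

**Theorem 5.1.** Let $n,k\ge1$ and $\nu>0$.

(i) Every $C^\infty$ domain is free of exceptional points if and only if $\nu<2$ or $k=1$.

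(ii) The set of $h\in\mathcal H$ for which $\Sigma_h$ has no exceptional points is dense if and only if $\nu<2$ or $k\le n+1$. In that case it contains an open dense set.

We now return to the plane and to the Hölder exponent.

**Example 5.4 (the exponent $1/(1+\nu)$).** Let $\nu\ge1$. Take a smooth domain that equals $\{y\ge-x^2\}$ near $0$ and contains the segment $[-T,1]\times\{0\}$. Let $\ell=0$ and $g(x,y)=x$. A trajectory with $x(0)=a$ has cost
$$J_0=a-\frac T2+E,\qquad E=\frac12\int_0^T\big[(\alpha_1+1)^2+\alpha_2^2\big]ds.$$

For small $a>0$, put $z=(a,-a^2)$ and $z'=(a,0)$. Then $\delta=a^2$, and $\varrho\ge a$ because $\nu\ge1$. From $z'$, the control $(-1,0)$ is admissible and gives $E=0$.

Consider a trajectory from $z$ with $E\le\varrho/2$. On $[0,4\varrho]$ we have
$$|x(s)-(a-s)|\le\sqrt{2Es}\le2\varrho.$$
Hence $|x|\le6\varrho$ on this interval, and $x(4\varrho)<0$. During this time the trajectory stays near the origin and crosses the axis, where $y\ge0$. Therefore
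$$\varrho^{1+\nu}=\delta\le\int_0^{4\varrho}|x|^\nu|\alpha_2|\,ds\le(6\varrho)^\nu\sqrt{8\varrho E}.$$
So $E\ge c\varrho$ for every trajectory from $z$, and
$$u(z,0)-u(z',0)\ge c\,|z-z'|^{1/(1+\nu)}.$$

**Example 5.5 (the exponent $1-\nu/p$).** Let $\Sigma$ be any smooth planar domain with a convex characteristic point of order $p\in(\nu,\nu+1)$, placed at $0$ as in (1.5). Take $\ell=0$ and $g(z)=-A|z|^2$. Reparametrization at constant speed gives
$$u(z,0)=\min_{w\in\Sigma}\Big\{\frac{d(z,w)^2}{2T}+g(w)\Big\}.$$
The origin is regular. So, for large $A$, the minimum for $z=0$ is attained at some $w\ne0$, with $0<d(0,w)<\infty$.

For small $s>0$, every trajectory from $0$ to $w$ meets the segment $I(s)\times\{s\}$. Until it first does so, $|x|\le Cs^{1/p}$, so this initial part has length at least $cs^{1-\nu/p}$. From $(0,s)$, any point of that segment is reached with length at most $Cs^{1/p}$. Hence
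$$d((0,s),w)\le d(0,w)-cs^{1-\nu/p}+Cs^{1/p}.$$
Since $1/p>1-\nu/p$, we obtain for small $s$
$$u(0,0)-u((0,s),0)\ge c\,s^{1-\nu/p}.$$

Theorem 4.1 and the last two examples give the following.

**Corollary 5.1.** Let $n=k=1$ and $\nu\ge1$. The number $\theta_\nu$ in (1.3) is the largest exponent for which $u(\cdot,0)$ is Hölder continuous for all smooth domains and all Lipschitz costs. The same is true if only smooth costs are allowed.

For instance, the unit disc centered at $0$ has two characteristic points, $(0,\pm1)$, both convex of order $2$. For $1<\nu<2$ they are regular, and the optimal exponent in the disc is $1-\nu/2$. For $\nu\ge2$ they are unreachable, and the exponent $1/(1+\nu)$ is valid.

## 6. Consequences for mean field games

We recall the setting of [4, Section 6]. Let $\mathcal P(\Sigma)$ be the set of probability measures on $\Sigma$, with the narrow topology. The data are an initial distribution $m_0\in\mathcal P(\Sigma)$ and continuous maps
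$$L:\mathcal P(\Sigma)\to C(\Sigma\times[0,T]),\qquad G:\mathcal P(\Sigma)\to C(\Sigma).$$
Let $\Gamma_C$ be the compact set of admissible curves on $[0,T]$ that have a control with $\|\alpha\|_{L^2}\le C$. For a probability measure $\mu$ on $\Gamma_C$, let $m(t)$ be the law of $\gamma(t)$.

The measure $\mu$ is a *relaxed equilibrium* if $m(0)=m_0$ and every curve in its support is optimal for the costs $\ell(\cdot,t)=L[m(t)](\cdot,t)$ and $g=G[m(T)]$. The corresponding pair $(u,m)$ is a *mild solution*. By [4, Lemma 2.1 and Theorem 6.1], in the plane a relaxed equilibrium exists for large $C$ whenever each point of $\Sigma$ is regular or unreachable.

**Corollary 6.1.** Let $n=k=1$ and $\nu>0$. Let $\Sigma$ be a $C^1$ domain satisfying (H), for instance a domain of class $C^{\lceil\nu\rceil}$.

(i) For all data as above and $C$ large, a relaxed equilibrium exists. Every mild solution has $u\in C(\Sigma\times[0,T])$.

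(ii) Suppose also that $\Sigma$ is $C^\infty$, and that $L[m](\cdot,t)$ and $G[m]$ are Lipschitz uniformly in $m$ and $t$. Then $u$ is Lipschitz in time and $\theta_\nu$-Hölder in space.

*Proof.* Theorem 3.1 verifies the hypothesis of the existence result just quoted. The curve $t\mapsto m(t)$ is continuous, so the costs $\ell$ and $g$ are continuous. The regularity of $u$ follows from Proposition 2.1(a) and Theorem 4.1. ∎

**Remark 6.1.** Existence fails for suitable data in the domains of Examples 5.1–5.3. Take $L=0$, $G\equiv g$ with $g$ as in Proposition 2.1(b), and any $m_0$ with support $\Sigma$. The support of a relaxed equilibrium is compact, so it would contain a curve starting from each point of $\Sigma$. It would then contain the constant curves at the points $z_j$ of that proof, and hence their limit, which is not optimal. This obstruction uses optimality on the whole support. It does not apply to the weaker notion that requires optimality only $\mu$-almost everywhere.
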